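\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition]{proposition}
\declaretheorem[name=Remark,style=remark]{remark}

\DeclarePairedDelimiter\iprod{\langle}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hL}{\hat{\mathcal L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Residual Bounds for a First-Order Method for Binary Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wei and Liang search for solutions of binary integer programs by sampling along the trajectory of a primal-dual hybrid gradient method. Their main convergence theorem gives an $\mathcal O(N^{-1/2})$ best-iterate residual bound in the convex setting. We give a short, self-contained proof of this theorem, with the same step sizes, residuals, and constants. The proof expands one squared distance directly in the two residuals to be bounded, and reads all constants from one quadratic form in two real variables. It needs no operator splitting, coupled norm, or cocoercivity, and no intermediate measure of progress. We also observe that the dual residual in their nonconvex theorem equals the one in the convex theorem. This leads to a shorter proof of the nonconvex estimate, with its constant reduced from $2$ to $\sqrt2$.
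\end{abstract}

\section{Introduction}

First-order methods suit GPUs because their iterations require little beyond matrix-vector products and projections. Wei and Liang \cite{WL} bring this advantage to binary integer programs of the form
\begin{equation}\label{eq:bip}
  \min_{x\in\{0,1\}^n}\ \bigl\{\iprod{x,Qx}+\iprod{c,x} \;\big|\; Ax\ge b,\ Bx=d\bigr\},
\end{equation}
with $Q$ symmetric, $A\in\R^{m_1\times n}$, and $B\in\R^{m_2\times n}$. Their framework, GFORS, runs a \emph{primal-dual hybrid gradient} (PDHG) method on a relaxation of \eqref{eq:bip} and draws binary candidates from the fractional iterates. Two results describe its first-order routine:
\begin{itemize}
  \item \emph{Convex Residual Rate} \cite[Theorem~1]{WL}: one of the first $N$ iterates has primal and dual residuals of order $N^{-1/2}$ and linearization error of order $N^{-1}$.
  \item \emph{Nonconvex Residual Estimate} \cite[Theorem~2]{WL}: without convexity, one of the first $N$ iterates has residuals bounded in terms of the trajectory and the problem data.
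\end{itemize}
The first is the main convergence theorem of \cite{WL} and our main subject. We also treat the second, since the same preparation serves both. The sampling bounds and the reformulation result in \cite{WL} are logically independent of these two theorems and are not revisited.

\subsection{Related Literature}

\paragraph{PDHG in a coupled norm.}
PDHG goes back to Zhu and Chan \cite{ZC} and Chambolle and Pock \cite{CP}; the version with a gradient step is due to Condat \cite{Condat} and V\~u \cite{Vu}. He and Yuan \cite{HY} recognized PDHG as a proximal point method in a norm that couples the primal and dual variables. Lu and Yang used this view to give very short proofs of ergodic rates \cite{LY23} and, for exact proximal steps, of last-iterate residual rates \cite{LY22}. Dai and Yan \cite{DY} recently obtained ergodic rates for larger primal steps. For the update order considered here, the coupled norm is attached to the shifted pairs $(x_k,y_{k+1})$. Both the residual and the initial distance in that approach therefore differ from those in \cite{WL}.

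\paragraph{Corrected dual sequences.}
Apart from \cite{WL}, the closest work is that of Latafat, Freris, and Patrinos \cite{LFP}. Written in terms of the corrected dual sequence $y^k$ used in \cite{WL} and below, PDHG is their TriPD algorithm. They prove that its distance to a saddle point decreases in a block-diagonal norm \cite[Theorem~II.5]{LFP}; see also Fercoq \cite[Lemma~2]{Fercoq}. Their inequality implies our one-step estimate \eqref{eq:drop}, and has a better coefficient for the smooth term. We claim neither the corrected sequence nor this decrease as new.

\paragraph{Inexact proximal point methods.}
Bounding a residual by the decrease of a squared distance is the classical argument for the proximal point method \cite{Rock}. Its version with approximate subgradients underlies the hybrid proximal extragradient method of Solodov and Svaiter \cite{SS} and the best-iterate analysis of Monteiro and Svaiter \cite{MS}. The proof in \cite{WL} follows this pattern. Like that proof, ours tests the residual inclusions at a saddle point.

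\subsection{Contributions}
The paper makes two contributions.
\begin{itemize}
  \item \emph{A direct proof of the convex rate.} We prove \cite[Theorem~1]{WL} at full strength from the two projection inequalities and one expansion of squares. The underlying principle is the classical one just described. The simplification is that the intermediate estimates of the earlier routes are no longer needed, as detailed in Section~\ref{sec:compare}.
  \item \emph{A shorter and sharper nonconvex estimate.} We identify the two dual residuals of \cite{WL} with each other, reuse the same projection inequalities, and improve \cite[Theorem~2]{WL} by a factor of $\sqrt2$.
\end{itemize}

All vector norms are Euclidean and all matrix norms are spectral. For a nonempty closed convex set $C$, we write $I_C$ for its indicator function and $\Pi_C$ for the projection onto it. The projection is nonexpansive and satisfies
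\begin{equation}\label{eq:proj}
  \iprod{u-\Pi_C(u),\,z-\Pi_C(u)}\le 0\qquad\text{for all } z\in C.
\end{equation}
The inclusion $g\in\partial_\varepsilon f(u)$ means that $\iprod{g,z-u}\le f(z)-f(u)+\varepsilon$ for all $z$, and $\partial f:=\partial_0 f$. Section~\ref{sec:framework} states the results and compares the proofs, Section~\ref{sec:conc} concludes, and Appendix~\ref{sec:proofs} contains the proofs in full.

\section{First-Order Update Analysis}
\label{sec:framework}

We keep the notation of \cite{WL}. Let $X:=[0,1]^n$, $Y:=\R_+^{m_1}\times\R^{m_2}$, $h_1:=I_X$, $h_2:=I_Y$, $K:=-[A;B]$, and $r:=(b;d)$. For a fixed penalty $\rho\ge0$, the relaxation of \eqref{eq:bip} is
\begin{equation}\label{eq:saddle}
\begin{aligned}
  \min_x\max_y\ &\bigl\{\Phi(x,y):=\hL(x,y)+h_1(x)-h_2(y)\bigr\},\\
  &\hL(x,y):=\iprod{x,Qx}+\iprod{c,x}+\iprod{y,Kx+r}+\rho\iprod{x,\one-x}.
\end{aligned}
\end{equation}
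The Hessian $H:=2(Q-\rho I)$ of $\hL(\cdot,y)$ has norm at most $L:=2(\|Q\|+\rho)$. Given $\tau_1,\tau_2>0$ and a starting point $(x_0,y_0)$, put $x_{-1}:=x_0$ and $\bar x_k:=2x_k-x_{k-1}$. Let $\ell_k$ be the linearization of $\hL(\cdot,y_k)$ at $x_{k-1}$. The iterates and their residuals are defined as follows.
\begin{subequations}
\begin{align}
  \text{Dual step:}\quad & y_k:=\Pi_Y\bigl(y_{k-1}+\tau_2(K\bar x_{k-1}+r)\bigr),\label{eq:y}\\
  \text{Primal step:}\quad & x_k:=\Pi_X\bigl(x_{k-1}-\tau_1\nabla_x\hL(x_{k-1},y_k)\bigr),\label{eq:x}\\
  \text{Corrected dual:}\quad & y^k:=y_k+\tau_2K(x_k-x_{k-1}),\qquad\text{so that } y^0=y_0,\label{eq:corr}\\
  \text{Residuals:}\quad & r_k^x:=\frac{x_{k-1}-x_k}{\tau_1},\qquad r_k^y:=\frac{y^{k-1}-y^k}{\tau_2},\qquad \varepsilon_k:=\hL(x_k,y_k)-\ell_k(x_k).\label{eq:res}
\end{align}
\end{subequations}
We work with the scalars
\[
  p_k:=\sqrt{\tau_1}\,\|r_k^x\|,\qquad q_k:=\sqrt{\tau_2}\,\|r_k^y\|,\qquad \kappa:=\sqrt{\tau_1\tau_2}\,\|K\|.
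\]
Since $\varepsilon_k=\frac12\tau_1^2\iprod{r_k^x,Hr_k^x}$ and $y^k-y_k=-\tau_1\tau_2Kr_k^x$, we have
\begin{equation}\label{eq:errors}
  \varepsilon_k\le\tfrac12\tau_1L\,p_k^2,\qquad \|y^k-y_k\|\le\sqrt{\tau_2}\,\kappa p_k .
\end{equation}
The following proposition rewrites \eqref{eq:proj} for the two steps. It requires no convexity of $\hL(\cdot,y)$ and no step-size condition.

\begin{restatable}{proposition}{propproj}\label{prop:proj}
For all $k\ge1$, $x\in X$, and $y\in Y$,
\[
  \textup{(a)}\ \ \iprod{r_k^x,x-x_k}\le\ell_k(x)-\ell_k(x_k),
  \qquad
  \textup{(b)}\ \ \iprod{r_k^y,y-y_k}\le\hL(x_k,y_k)-\hL(x_k,y).
\]
\end{restatable}

\subsection{Convex Setting}

A saddle point of \eqref{eq:saddle} is a pair $(x_*,y_*)\in X\times Y$ with $\hL(x_*,y)\le\hL(x_*,y_*)\le\hL(x,y_*)$ for all $(x,y)\in X\times Y$. Slater's condition is assumed in \cite{WL} only to supply such a pair, so we state the theorem for any saddle point.

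\begin{restatable}{theorem}{thmconv}\label{thm:convex}
Let $\hL(\cdot,y)$ be convex, let $\tau_1\tau_2\|K\|^2\le1/4$ and $\tau_1L\le1/4$, and let $(x_*,y_*)$ be a saddle point. Put
\[
  \Delta_0:=\frac{\|x_0-x_*\|^2}{2\tau_1}+\frac{\|y_0-y_*\|^2}{2\tau_2}.
\]
Every $k\ge1$ satisfies
\[
  r_k^x\in\partial_{\varepsilon_k}\bigl[\hL(\cdot,y_k)+h_1\bigr](x_k),\qquad
  r_k^y\in\partial\bigl[-\hL(x_k,\cdot)+h_2\bigr](y_k),
\]
and for each $N\ge1$ some $k_0\in\{1,\dots,N\}$ satisfies
\[
  \|r_{k_0}^x\|\le\frac{2\sqrt{\Delta_0}}{\sqrt{\tau_1N}},\qquad
  \|r_{k_0}^y\|\le\frac{\sqrt{3\Delta_0}}{\sqrt{\tau_2N}},\qquad
  \varepsilon_{k_0}\le\frac{\Delta_0}{2N}.
\]
\end{restatable}

The idea is that $\tau_1r_k^x$ and $\tau_2r_k^y$ are, up to sign, the increments of $(x_k,y^k)$. The decrease of the weighted squared distance from this pair to the saddle point can thus be written in the residuals themselves. It is at least $\frac38p_k^2-\frac12p_kq_k+\frac12q_k^2$, which dominates both $p_k^2/4$ and $q_k^2/3$. The step with the smallest decrease then meets all three bounds.

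\begin{remark}[Step sizes]
The step-size conditions appear in \cite[Proposition~1]{WL} and are used, without being repeated, in \cite[Theorem~1]{WL}. They cannot simply be omitted. Take $n=1$, the objective $x^2-x$, the inactive constraint $0\cdot x\ge-1$, $\rho=0$, $\tau_1=1$, and $x_0=0$. Then $x_k=1-x_{k-1}$, so $|r_k^x|=1$ for all $k\ge1$.
\end{remark}

\subsection{Nonconvex Setting}

Without convexity, stationarity is measured in \cite{WL} by
\begin{align*}
  s_k^x&:=\frac{x_{k-1}-x_k}{\tau_1}+\nabla_x\hL(x_k,y_k)-\nabla_x\hL(x_{k-1},y_k),\\
  s_k^y&:=\frac{y_{k-1}-y_k}{\tau_2}-\nabla_y\hL(x_k,y_k)+\nabla_y\hL(\bar x_{k-1},y_k).
\end{align*}
By \eqref{eq:corr}, both $s_k^y$ and $r_k^y$ equal $(y_{k-1}-y_k)/\tau_2+K(2x_{k-1}-x_{k-2}-x_k)$. The gradient difference in $s_k^x$ is $H(x_k-x_{k-1})$. Hence
\begin{equation}\label{eq:same}
  s_k^x=(I-\tau_1H)\,r_k^x,\qquad s_k^y=r_k^y,
\end{equation}
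and Proposition~\ref{prop:proj} applies to these residuals as well.

\begin{restatable}{theorem}{thmnonconv}\label{thm:nonconvex}
Let $(x_0,y_0)\in X\times Y$, $\tau_1\tau_2\|K\|^2\le1/2$, and $\tau_1L\le1/2$. Put
\[
  \alpha:=\Bigl(2\|K\|+\frac{3}{2\tau_1}\Bigr)^2\tau_1+\frac1{\tau_2},\qquad
  \beta_N:=\frac{\Phi(x_0,y_0)-\Phi(x_N,y_N)}{N}+\frac{2}{\tau_1N}\sum_{k=1}^N\|x_{k-1}\|^2+4\tau_2\|r\|^2 .
\]
Every $k\ge1$ satisfies
\[
  s_k^x\in\nabla_x\hL(x_k,y_k)+\partial h_1(x_k),\qquad
  s_k^y\in-\nabla_y\hL(x_k,y_k)+\partial h_2(y_k).
\]
For each $N\ge1$ we have $\beta_N\ge0$, and some $k_0\in\{1,\dots,N\}$ satisfies
\[
  \|s_{k_0}^x\|+\|s_{k_0}^y\|\le\sqrt{2\alpha\beta_N}.
\]
\end{restatable}

The bound in \cite[Theorem~2]{WL} is $2\sqrt{\alpha\beta_N}$, under the same step-size conditions. The requirement $(x_0,y_0)\in X\times Y$ makes $\Phi(x_0,y_0)$ finite and is also used there. Since $\beta_N$ need not tend to zero, neither bound asserts convergence.

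\subsection{Comparison with Earlier Proofs}
\label{sec:compare}

\paragraph{The route through a mixed difference.}
After establishing the inclusions, the proof of Theorem~\ref{thm:convex} in \cite{WL} turns them into separate primal and dual distance inequalities, using a three-point and a four-point identity. This introduces the mixed difference $y_k-y^{k-1}$, which does not occur in the theorem. The proof then derives a summability estimate involving that difference, selects $k_0$ from it, and recovers $r_{k_0}^y$ by a weighted Cauchy--Schwarz inequality and a second use of the bound on $y^k-y_k$. We never form the mixed difference. The two distance inequalities, the summability estimate, and the conversion back are replaced by the expansion \eqref{eq:drop} and the scalar identity \eqref{eq:squares}.

\paragraph{The route through operator splitting.}
Theorem~\ref{thm:convex} can also be deduced from \cite[Theorem~II.5]{LFP}. That more general result is set up through a splitting into maximally monotone, skew, and cocoercive operators, together with a triangularly preconditioned resolvent. To reach Theorem~\ref{thm:convex} from it, one must still prove the inclusions, bound $\varepsilon_k$, and extract the constants. Those remaining tasks make up nearly all of our proof. The splitting analysis itself is replaced by the two displays \eqref{eq:test} and \eqref{eq:drop}.

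\section{Conclusion}
\label{sec:conc}

The convex residual rate for the first-order routine of GFORS follows from two projection inequalities and one expansion of a squared distance. The same projection inequalities give the nonconvex estimate with a smaller constant. Neither proof uses the particular shape of $X$ or $Y$, so both apply to arbitrary nonempty closed convex sets.

Two questions are left untouched. First, the analysis keeps $\rho$, $\tau_1$, and $\tau_2$ fixed, whereas the implementation in \cite{WL} varies them. Second, it would be useful to identify conditions on \eqref{eq:bip} under which the nonconvex residuals tend to zero.

\appendix
\section{Mathematical Proofs}
\label{sec:proofs}

\propproj*
\begin{proof}
The point projected in \eqref{eq:x} is $x_k+\tau_1\bigl(r_k^x-\nabla_x\hL(x_{k-1},y_k)\bigr)$. By \eqref{eq:corr}, the point projected in \eqref{eq:y} is
\begin{equation}\label{eq:arg}
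  y^{k-1}+\tau_2(Kx_{k-1}+r)=y_k+\tau_2\bigl(r_k^y+Kx_k+r\bigr).
\end{equation}
Apply \eqref{eq:proj} to each, noting that $\ell_k$ and $\hL(x_k,\cdot)$ are affine with gradients $\nabla_x\hL(x_{k-1},y_k)$ and $Kx_k+r$.
\end{proof}

\thmconv*
\begin{proof}
Convexity gives $\ell_k(x)-\ell_k(x_k)\le\hL(x,y_k)-\hL(x_k,y_k)+\varepsilon_k$, so Proposition~\ref{prop:proj} yields both inclusions. Adding its two inequalities at the saddle point gives
\begin{equation}\label{eq:test}
  \iprod{r_k^x,x_*-x_k}+\iprod{r_k^y,y_*-y_k}\le\hL(x_*,y_k)-\hL(x_k,y_*)+\varepsilon_k\le\varepsilon_k .
\end{equation}
Let $\Delta_k:=\|x_k-x_*\|^2/(2\tau_1)+\|y^k-y_*\|^2/(2\tau_2)$. Substitute $x_{k-1}=x_k+\tau_1r_k^x$ and $y^{k-1}=y^k+\tau_2r_k^y$ into $\Delta_{k-1}$ and expand. Using \eqref{eq:test}, and then \eqref{eq:errors} with $\tau_1L\le1/4$ and $\kappa\le1/2$, we get
\begin{equation}\label{eq:drop}
\begin{aligned}
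  \Delta_{k-1}-\Delta_k
  &=\tfrac12p_k^2+\tfrac12q_k^2+\iprod{r_k^x,x_k-x_*}+\iprod{r_k^y,y^k-y_*}\\
  &\ge\tfrac12p_k^2+\tfrac12q_k^2-\varepsilon_k+\iprod{r_k^y,y^k-y_k}
  \ \ge\ \tfrac38p_k^2-\tfrac12p_kq_k+\tfrac12q_k^2 .
\end{aligned}
\end{equation}
As $\Delta_N\ge0$, some $k_0\in\{1,\dots,N\}$ has $\Delta_{k_0-1}-\Delta_{k_0}\le\Delta_0/N$. The identity
\begin{equation}\label{eq:squares}
  \tfrac38p^2-\tfrac12pq+\tfrac12q^2=\tfrac14p^2+\tfrac18(p-2q)^2=\tfrac13q^2+\tfrac1{24}(3p-2q)^2
\end{equation}
now gives $p_{k_0}^2\le4\Delta_0/N$ and $q_{k_0}^2\le3\Delta_0/N$, whence $\varepsilon_{k_0}\le p_{k_0}^2/8\le\Delta_0/(2N)$. These are the three bounds.
\end{proof}

\thmnonconv*
\begin{proof}
Proposition~\ref{prop:proj} says that $r_k^x-\nabla_x\hL(x_{k-1},y_k)\in\partial h_1(x_k)$ and $r_k^y+Kx_k+r\in\partial h_2(y_k)$. By the definition of $s_k^x$ and by \eqref{eq:same}, these are the stated inclusions.

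Put $v_k:=\sqrt{\tau_2}\,\|Kx_{k-1}+r\|$ and $w:=\Pi_Y(y^{k-1})$. By \eqref{eq:arg} and nonexpansiveness, $\|y_k-w\|\le\sqrt{\tau_2}\,v_k$. Since $y_{k-1}\in Y$, the point $w$ is within distance $\|y^{k-1}-y_{k-1}\|$ of both $y_{k-1}$ (by nonexpansiveness) and $y^{k-1}$ (as a nearest point). Thus \eqref{eq:errors} gives
\begin{equation}\label{eq:move}
  \max\bigl\{\|y_k-y_{k-1}\|,\ \|y_k-y^{k-1}\|\bigr\}\le\sqrt{\tau_2}\,(v_k+\kappa p_{k-1}).
\end{equation}

Proposition~\ref{prop:proj}(a) at $x=x_{k-1}$ gives $\hL(x_{k-1},y_k)-\hL(x_k,y_k)\ge p_k^2-\varepsilon_k\ge\frac34p_k^2$. Combining this with \eqref{eq:move} and $\kappa^2\le1/2$,
\begin{align*}
  \Phi(x_{k-1},y_{k-1})-\Phi(x_k,y_k)
  &\ge\tfrac34p_k^2-\iprod{y_k-y_{k-1},Kx_{k-1}+r}\\
  &\ge\tfrac34p_k^2-v_k(v_k+\kappa p_{k-1})
  \ \ge\ \tfrac34p_k^2-\tfrac14p_{k-1}^2-\tfrac32v_k^2 .
\end{align*}
The condition $\kappa^2\le1/2$ also gives $\frac2{\tau_1}\|x_{k-1}\|^2+4\tau_2\|r\|^2\ge2v_k^2$. Add these two inequalities and sum over $k$. Since $p_0=0$, we obtain
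\begin{equation}\label{eq:beta}
  N\beta_N\ge\frac12\sum_{k=1}^N\bigl(p_k^2+v_k^2\bigr)\ge0 .
\end{equation}

Finally, \eqref{eq:same} gives $\sqrt{\tau_1}\,\|s_k^x\|\le\frac32p_k$. Together with \eqref{eq:errors} and \eqref{eq:move}, it also gives
\[
  \sqrt{\tau_2}\,\|s_k^y\|=\frac{\|y^k-y^{k-1}\|}{\sqrt{\tau_2}}\le v_k+\kappa(p_{k-1}+p_k).
\]
Summing, and applying the Cauchy--Schwarz inequality and \eqref{eq:beta}, we get
\[
  \sum_{k=1}^N\bigl(\|s_k^x\|+\|s_k^y\|\bigr)
  \le\sum_{k=1}^N\left[\Bigl(2\|K\|+\frac3{2\tau_1}\Bigr)\sqrt{\tau_1}\,p_k+\frac{v_k}{\sqrt{\tau_2}}\right]
  \le\sqrt{N\alpha}\,\sqrt{2N\beta_N}.
\]
The smallest term on the left is therefore at most $\sqrt{2\alpha\beta_N}$.
\end{proof}

\end{document}
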